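# Entailment Can Be Extracted from an Ideal Language Model by Bayes' Rule

Claude

*Autonomous unpublished manuscript*

## Note on the Statement

The main theorem of Merrill, Warstadt and Linzen (2022, Theorem 2; henceforth MWL) makes two claims. The first is that, under any Gricean speaker, entailment coincides with a relation defined by text probabilities. The second is that this relation is

$$\frac{p(xy)}{p(x\omega)}=\frac{p(yy)}{p(y\omega)},\tag{$*$}$$

where $\omega$ ends a text. **The second claim is false**, as Benjamin Spector and Emmanuel Chemla discovered. MWL's 2023 erratum keeps a weaker statement and leaves the first claim open.

This paper proves both the weaker statement and the first claim, using the speaker model as the erratum clarifies it. The correct relation is $(*)$ with an arbitrary text allowed after $x$. No formula involving only texts of bounded length can replace it.

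## Abstract

We give a short proof that the distribution of text produced by Gricean speakers determines entailment. A sentence $x$ entails $y$ exactly when MWL's test succeeds after every continuation of $x$. One direction follows by dividing two probabilities. For the other, a false positive in every context would make a posterior probability grow beyond 1. The proof uses no auxiliary lemmas or outside results, and it shows that form alone can separate entailment from near contradiction.

## 1 Introduction

Bender and Koller (2020) contend that a language model (LM) exposed only to form cannot acquire meaning. MWL reply that cooperative speakers (Grice, 1975) leave traces of meaning in the probabilities of their texts, so that an LM which learns those probabilities exactly must encode entailment.

Their derivation introduces a normalizing function, proves a lemma about costs, and rewrites $(*)$ as an equality of two expectations. It then applies a lemma about sums whose hypotheses are not met. The erratum removes this last step, and Merrill et al. (2024, Appendix A) abbreviate what remains, giving the simplest earlier proof we know. The surviving result is an identity for the test score. It shows that entailment implies $(*)$, but nearly contradictory pairs can satisfy $(*)$ too.

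We obtain that identity in one step, and the missing direction in one paragraph. Imagine a speaker who lists everything she believes and then keeps repeating $x$. If she does not believe $y$, she will never say it. An LM that keeps reserving probability for $y$ therefore underpredicts each repetition by at least a fixed factor. By Bayes' rule, the posterior probability of her belief state rises by that factor each time, which cannot continue forever.

The ingredients have precedents. The test, and the cancellation of costs behind it, are MWL's. Merrill et al. (2024, §6.1) repeat the premise for a different purpose, to compensate for noisy listeners. Bounding prediction error by the weight of one mixture component is a standard argument in Bayesian prediction (e.g., Solomonoff, 1978). The contribution here is to combine these into a correct equivalence with an elementary proof.

## 2 Definitions

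The setting is MWL's.

### 2.1 Sentences and Worlds

The set $\mathcal X$ of sentences is finite and the set $\mathcal W$ of worlds is countable. Each sentence $x$ is true in a nonempty set $[\![x]\!]\subseteq\mathcal W$. An *utterance* is a sentence or the end marker $\omega$, which is true everywhere. A *text* is a finite sequence of sentences, possibly followed by $\omega$. It is true in the worlds where all its utterances are true.

### 2.2 Speakers and Texts

A speaker with belief state $w$ who has said $z$ chooses the next utterance $u$ with probability $p(u\mid z,w)$. The product of these choices gives $p(z\mid w)$, the probability that her text begins with $z$. Belief states have a prior with $p(w)>0$ for all $w$. An ideal LM knows the marginal

$$p(z)=\sum_w p(w)\,p(z\mid w).$$

For $p(z)>0$, write $p(u\mid z)=p(zu)/p(z)$ and $p(w\mid z)=p(w)p(z\mid w)/p(z)$.

### 2.3 Distributional and Semantic Relations

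A text $z$ *entails* $u$ if $[\![z]\!]\subseteq[\![u]\!]$. A relation on sentences is *distributional* if it is defined from the numbers $p(z)$ alone. Entailment is *isomorphic* to such a relation under $p$ if the two hold for the same pairs of sentences.

## 3 Truthful Speakers with Negation

An easy case shows where the difficulty lies. Call a speaker *truthful* if $p(z\mid w)>0$ exactly when $z$ is true in $w$. If $\mathcal X$ contains a negation $\bar y$ of $y$, then for a truthful speaker

$$[\![x]\!]\subseteq[\![y]\!]\iff[\![x\bar y]\!]=\varnothing\iff p(x\bar y)=0.$$

This is the familiar reduction of entailment to incompatibility (cf. Brandom, 2008).

MWL do not assume that negations exist. In their setting, every text may be consistent, and then zero probabilities reveal nothing. In the general proof, a speaker's persistent failure to say $y$ takes the place of $\bar y$.

## 4 Gricean Speakers

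### 4.1 Definition

A listener $\ell(w\mid z)$ assigns probabilities to worlds after reading $z$. The information that $u$ adds is

$$I(u\mid z;w)=\log\ell(w\mid zu)-\log\ell(w\mid z).$$

**Definition 1** A speaker is *Gricean* if there are a listener $\ell$, a number $\alpha>0$ and real costs $c(u)$ such that, for all $z\in\mathcal X^*$ and $w\in[\![z]\!]$,

$$p(u\mid z,w)\propto\exp\big(\alpha I(u\mid z;w)-c(u)\big),$$

normalized over utterances $u$, and the following conditions hold.

- **Redundancy.** If $z$ entails $u$, then $I(u\mid z;w)=0$.
- **Truth.** $I(u\mid z;w)$ is $-\infty$ if $u$ is false in $w$, and is finite otherwise.

By induction on the length of a text, a Gricean speaker is truthful.

Redundancy and the finiteness clause follow from the listener axiom printed in MWL's Definition 6. Their erratum specifies normalization at each sentence and the value $-\infty$ for false utterances. Appendix C shows that extraction can be impossible if either clarification is dropped.

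### 4.2 Results

**Theorem 1** *Entailment is isomorphic to one and the same distributional relation under all Gricean speakers. For $x,y\in\mathcal X$, the following are equivalent, where $z$ ranges over the texts in $\mathcal X^*$ with $p(xz)>0$:*

*(a)* $[\![x]\!]\subseteq[\![y]\!]$;

*(b)* $\dfrac{p(xzy)}{p(xz\omega)}=\dfrac{p(yy)}{p(y\omega)}$ *for every* $z$;

*(c)* $\displaystyle\inf_z\frac{p(xzy)}{p(xz\omega)}>0$.

*Proof.* Put $q(u)=e^{c(\omega)-c(u)}>0$. Let $t\in\mathcal X^*$ be true in $w$. The choices $u$ and $\omega$ after $t$ share a normalizer, and $\omega$ adds no information. Hence

$$p(tu\mid w)=q(u)\,e^{\alpha I(u\mid t;w)}\,p(t\omega\mid w).\tag{1}$$

Worlds where $t$ is false contribute nothing to $p(tu)$ or $p(t\omega)$. Averaging over worlds therefore gives

$$p(tu)=q(u)\,p(t\omega)\qquad\text{whenever }t\text{ entails }u.\tag{2}$$

**(a) ⇒ (b).** By (2), both sides equal $q(y)$.

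**(b) ⇒ (c).** By (2), the infimum equals $q(y)>0$.

**(c) ⇒ (a).** Let $\varepsilon>0$ be the infimum, and suppose that some world $w$ makes $x$ true and $y$ false. Let $T$ be the set of utterances true in $w$, and let $Q=\sum_{u\in T}q(u)$. Let $z$ list the sentences in $T$, and put $t_n=xzx^n$. Then $t_n$ is true in $w$ and entails every member of $T$.

After $t_n$, the speaker in state $w$ chooses among the members of $T$ with weights $q(u)$, by (1). Measured relative to $\omega$, the LM gives them the same weights, by (2), and also gives weight at least $\varepsilon$ to $y\notin T$. Thus

$$p(x\mid t_n,w)=\frac{q(x)}{Q},\qquad p(x\mid t_n)\le\frac{q(x)}{Q+\varepsilon}.$$

By Bayes' rule,

$$p(w\mid t_{n+1})=p(w\mid t_n)\,\frac{p(x\mid t_n,w)}{p(x\mid t_n)}\ge\Big(1+\frac{\varepsilon}{Q}\Big)\,p(w\mid t_n).$$

Since $p(w\mid t_0)>0$, these probabilities eventually exceed 1, a contradiction. ∎

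Equation (1) also gives the statement that survives in the erratum.

**Corollary 1.1** (MWL's erratum; Merrill et al., 2024, Proposition 1) *For a Gricean speaker and all $x,y\in\mathcal X$,*

$$\frac{p(xy)}{p(x\omega)}\Big/\frac{p(yy)}{p(y\omega)}=\sum_{w\in[\![xy]\!]}p(w\mid x\omega)\,e^{\alpha I(y\mid x;w)}.$$

*In particular, $(*)$ holds exactly when this sum is 1.*

*Proof.* Average (1) with $t=x$ and $u=y$, and divide by $q(y)p(x\omega)$. By (2), $q(y)=p(yy)/p(y\omega)$. ∎

The earlier proofs write the sum as a ratio of expectations involving an auxiliary function $g(x,w)$. Their weights $p(w)g(x,w)$, once normalized, are the posterior $p(w\mid x\omega)$.

### 4.3 Discussion

**Example** Take two equally likely worlds, a tautology $x$, a sentence $y$ true only in the first world, and its negation $\bar y$. Let $\alpha=1$ and $c=0$. Let the listener be uniform on the worlds consistent with the text and zero elsewhere.

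Initially, and again after $x$, the speaker gives weight 1 to $x$, weight 1 to $\omega$, and weight 2 to whichever of $y,\bar y$ is true. So $p(y\mid x)=p(\omega\mid x)=1/4$, and both sides of $(*)$ equal 1, although $x$ does not entail $y$. Condition (b) rejects the pair at $z=\bar y$.

**Length of the context** Run the last step of the proof with $\varepsilon=q(y)$. It shows that, for a non-entailed pair, the equation in (b) fails after some $t_n$ with

$$n\le\frac{-\log p(w\mid t_0)}{\log\big(1+q(y)/Q\big)}.$$

**Imperfect LMs** Suppose an LM's next-utterance probabilities are all within a fixed factor $K$ of the true ones. Then each ratio in (c) changes by at most a factor $K^2$, so (c) still characterizes entailment.

## 5 Limits of Decoding Entailment from Short Texts

Theorem 1 refers to arbitrarily long texts, whereas $(*)$ refers to four short ones. This change cannot be avoided.

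**Theorem 2** *For every $L$, there are two Gricean speakers with $\mathcal X=\{x,y\}$ that give the same probability to every text of at most $L$ utterances, although $x$ entails $y$ for only one of them.*

The proof is in Appendix B. Theorem 1 does not depend on it.

## 6 Conclusion

MWL's central claim holds: an ideal LM of Gricean text determines entailment. Their equation can hold by coincidence in one context, but Bayes' rule prevents the coincidence from recurring in all contexts. It would be useful to know which further assumptions on the listener allow short contexts to suffice.

## A Limitations

Theorem 1 concerns what the ideal distribution determines. It does not give a practical classifier, since the texts $t_n$ are long and improbable. The proof uses MWL's assumption that $\mathcal X$ is finite. It also inherits their treatment of redundancy, which Merrill et al. (2024) find to be a poor fit to human writing.

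## B Proof of Theorem 2

Both speakers have $\alpha=1$ and $c=0$. For the first, $x$ and $y$ are tautologies and the listener never updates. Every text $z$ then has probability $3^{-|z|}$, where $|z|$ counts utterances.

For the second, take $\mathcal W=\{0,1,2\}$, $[\![x]\!]=\mathcal W$ and $[\![y]\!]=\{1,2\}$. Worlds 0 and 2 each have prior probability $\frac16(2/5)^L$. The listener is uniform after any text without $y$. After any text beginning with $x^ny$, it is $(0,s_n,1-s_n)$, with $s_n\in(0,1)$ to be chosen. Only the first occurrence of $y$ changes the listener's beliefs, and it rules out exactly world 0. So Redundancy and Truth hold.

After $x^n$, the utterances $x$ and $\omega$ have weight 1. The weight of $y$ in the three worlds is $0$, $3s_n$ and $3(1-s_n)$. Hence $p(x\mid x^n,w)\in[1/5,1/2]$ for all $n$ and $w$. For $n<L$, this gives

$$p(0\mid x^n)+p(2\mid x^n)\le\frac13\Big(\frac25\Big)^L\Big(\frac52\Big)^n\le\frac13.$$

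Choose $s_0,\dots,s_{L-1}$ in order. The posterior after $x^n$ depends only on the earlier choices, and

$$p(y\mid x^n)=p(1\mid x^n)\frac{3s_n}{2+3s_n}+p(2\mid x^n)\frac{3(1-s_n)}{2+3(1-s_n)}.$$

This expression is continuous in $s_n$. It is at most $1/5$ at $s_n=0$ and at least $2/5$ at $s_n=1$, so some $s_n\in(0,1)$ makes it $1/3$. For $n\ge L$, set $s_n=1/2$.

By (2), $x$ and $\omega$ are always equally likely. Thus all three utterances have probability $1/3$ after $x^n$ for $n<L$. The same holds after any sequence of sentences containing $y$, since it entails all three. Therefore $p(z)=3^{-|z|}$ whenever $|z|\le L$. ∎

## C The Erratum's Clarifications Are Needed

In each example below, $x$ fails to entail another sentence, yet the whole text distribution equals that of a language of tautologies with the same costs. No distributional relation can be correct for both languages.

**False utterances with finite information** Let $\mathcal W=\{0,+,-\}$ have the uniform prior. Take three sentences, with $[\![x]\!]=\mathcal W$ and $[\![y_+]\!]=[\![y_-]\!]=\{0\}$, and let $\alpha=1$ and $c=0$. The listener is uniform until it first reads some $y_\sigma$. From then on it assigns $1/3$, $1/2$ and $1/6$ to the worlds $0$, $\sigma$ and $-\sigma$.

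Then $I(u\mid z;w)\ne0$ exactly when $z$ is true and $u$ is false in $w$, which is MWL's listener axiom as printed. Apply the speaker formula in every world and context. The four weights always sum to 4, so $p(z\mid w)=4^{-|z|}\cdot3\,\ell(w\mid z)$. Averaging gives $p(z)=4^{-|z|}$.

**Global normalization** Take two worlds and two sentences, with $x$ true in both worlds and $y$ true in one. Let the listener be uniform on the worlds consistent with the text, and let $\alpha=1$ and $c(z)=|z|\log4$. Normalizing once over all texts ending in $\omega$ gives

$$p(z\mid w)=\frac{4^{-|z|}\,\ell(w\mid z)}{Z(w)},\qquad 0<Z(w)<\infty.$$

With the prior $p(w)\propto Z(w)$, we get $p(z)\propto4^{-|z|}\sum_w\ell(w\mid z)=4^{-|z|}$.
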